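# The Speed of Coupled Scalar Systems by Displacement Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential of a spatially coupled scalar system is displacement convex at threshold, where the decoding wave is at rest. We ask what remains of this structure when the wave moves. For continuum systems with non-decreasing Lipschitz update functions and a Gaussian window, we find a weighted potential that is displacement convex in an exponential coordinate. It gives the speed of the leading edge exactly, through a convex program whose data are the EXIT curves. For any bounded even window the corresponding program gives a lower bound. Among these windows, the Gaussians are the only ones for which the bound is always exact. They are also the only ones for which lowering the single-system potential never slows the wave.

## I. Introduction

A spatially coupled system is decoded by a wave that starts at a seed and travels along the chain. The direction of travel is decided by the potential of the single system [3], [4]. The speed determines how many iterations the decoder needs, and it is much less well understood.

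At threshold the wave is a fixed point of Density Evolution (DE). El-Khatib, Macris, Richardson and Urbanke [1], [2] showed that this fixed point minimizes a potential functional that is displacement convex in the sense of McCann [7]. Related results for phase boundaries at rest appear in [8], [9]. Away from threshold that functional is infinite on interpolating profiles, and a moving wave does not solve its stationary point equations.

Kudekar, Richardson and Urbanke [3] constructed moving waves and proved bounds on their speed. Their lower bound is the area between the EXIT curves divided by the height of the window. Aref, Schmalen and ten Brink [5] gave upper bounds for LDPC codes on the erasure channel. El-Khatib and Macris [6] derived a formula in terms of the unknown profile, using a small-speed approximation. They also suggested that displacement convexity might help in understanding the shape of the moving wave.

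Here we ask whether a convex problem still governs the system away from threshold. A simple test of such a description is the following question: *if one system has an everywhere lower potential than another, is its wave at least as fast?* For continuum systems with non-decreasing Lipschitz update functions and a bounded even window, we prove the following.

* For a Gaussian window, the speed of the leading edge is given exactly by a convex program and by its dual. No small-speed assumption, gap condition or bound on the number of fixed points is needed.
* For every window, the program gives a lower bound on the speed. Constant test functions recover the lower bound of [3].
* The answer to the question is yes for all pairs of systems if and only if the window is Gaussian. For every other window, including the uniform one, lowering the potential can strictly slow the wave, even at fixed area between the EXIT curves.

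The exponential weight that we use comes from reaction-diffusion equations. There it yields the Lyapunov functional of Fife and McLeod [10] and the variational principles of Benguria and Depassier [11] and of Lucia, Muratov and Novaga [12]. For convolution recursions, Weinberger's formula [13] gives the speed when it is determined by the linearization at the invaded state. This does not cover decoding, where the invaded state is stable. We know of no earlier convex principle for that case.

Section II describes the model and states the two main theorems. Section III treats rearrangements, and Section IV proves displacement convexity and duality. The speed is computed in Section V. Section VI identifies the moving wave as the unique minimizer, and Section VII shows that only Gaussian windows have the two properties above.

## II. Set Up and Variational Formulation

A *window* is a bounded, non-negative, even function $w$ with integral one. We write $f^w=f\otimes w$ for the convolution and set $\Omega(x)=\int_{-\infty}^x\mathrm dz\,w(z)$. The standard Gaussian density and its cdf are denoted by $\gamma$ and $\Phi$.

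A *system* is a pair of non-decreasing Lipschitz functions $h_f,h_g:[0,1]\to[0,1]$ that fix $0$ and $1$. We let $L$ be a common Lipschitz constant. For $0<v<1$ the inverse $h^{-1}(v)$ is defined by
$$h(u)\le v\iff u\le h^{-1}(v).\tag{1}$$
Put $H_f(v)=\int_0^vh_f^{-1}$ and $H_g(u)=\int_0^uh_g^{-1}$. The single-system potential of [1], [3] is
$$\phi(u,v)=H_g(u)+H_f(v)-uv,$$
and $\phi(1,1)$ is the signed area between the EXIT curves. Young's inequality reads
$$H_f(v)-uv\ge-\int_0^uh_f,\qquad\text{with equality if }v=h_f(u),\tag{2}$$
and similarly for $H_g$.

A *profile* is a non-decreasing function on $\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. For profiles $f,g$ we use the quantile functions $X(v)=\inf\{x:f(x)>v\}$ and $Y(u)=\inf\{x:g(x)>u\}$. Thus $f^w(x)=\int_0^1\mathrm dv\,\Omega(x-X(v))$.

We run DE from a step:
$$f_0=\mathbb 1_{\{x>0\}},\qquad g_n=h_g(f_n^w),\qquad f_{n+1}=h_f(g_n^w).$$
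The *speed* is
$$c=\inf\{s>0:\ f_n(-ns)\to0\}\in[0,\infty].$$
It measures how fast the leading edge advances to the left, and it is zero if the edge does not advance. If the profile splits into several fronts, $c$ refers to the fastest one.

A *wave of speed $s$* is a pair of profiles with
$$g(x)=h_g(f^w(x)),\qquad f(x)=h_f(g^w(x-s)).\tag{3}$$
The two notions of speed are related in Section VI.

*Example.* Consider the $(\ell,r)$-regular ensemble on the BEC($\epsilon$), with $\epsilon_{\rm BP}<\epsilon<\epsilon_{\rm MAP}$. Let $(u_*,v_*)$ be the largest solution of $v=\epsilon u^{\ell-1}$, $u=1-(1-v)^{r-1}$. Writing the erasure probabilities as $v_*(1-f)$ and $u_*(1-g)$ gives the system
$$h_f(u)=1-(1-u)^{\ell-1},\qquad h_g(v)=1-\frac{1-(1-v_*(1-v))^{r-1}}{u_*}.$$
State $0$ is the one in which BP is stuck, and state $1$ is perfect decoding.

We now define the convex program. For $s>0$ and numbers $a,b\ge0$, let
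$$M_s(a,b)=\inf_{\zeta\in\mathbb R}\big\{a\,\Omega(-\zeta-s)+b\,\Omega(\zeta)\big\}.\tag{4}$$
This *kernel* is concave in $(a,b)$, because it is an infimum of linear functions. It is also $1$-Lipschitz in each of $a,b$, non-increasing in $s$, and satisfies $0\le M_s\le\min(a,b)$. For non-negative $a,b\in L^1(0,1)$ put
$$\mathcal J_s(a,b)=\int_0^1\mathrm dv\,a(v)h_f^{-1}(v)+\int_0^1\mathrm du\,b(u)h_g^{-1}(u)-\iint\mathrm du\,\mathrm dv\,M_s(a(v),b(u)).$$
This functional is convex, continuous in $L^1$, and non-decreasing in $s$. We write $\mathcal J_s\ge0$ if it is non-negative on all such pairs, and set
$$c_*=\inf\{s>0:\ \mathcal J_s\ge0\}.$$

The dual problem asks for a measurable $\zeta:(0,1)^2\to[-\infty,\infty]$ such that, almost everywhere,
$$\int_0^1\mathrm dv\,\Omega(\zeta(u,v))\le h_g^{-1}(u),\qquad \int_0^1\mathrm du\,\Omega(-\zeta(u,v)-s)\le h_f^{-1}(v).\tag{5}$$
This is a relaxation of (3). Indeed, a wave has $h_g(f^w(y))\le u$ for $y<Y(u)$ and $h_g(f^w(y))>u$ for $y>Y(u)$. By (1) and continuity, $f^w(Y(u))=h_g^{-1}(u)$. Likewise $g^w(X(v)-s)=h_f^{-1}(v)$. So a wave solves (5) with equality, with $\zeta$ of the special form $Y(u)-X(v)$.

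Multiplying (5) by $b(u)$ and $a(v)$ and integrating, we see that any solution gives
$$\mathcal J_s(a,b)\ge\iint\mathrm du\,\mathrm dv\,\big\{a\,\Omega(-\zeta-s)+b\,\Omega(\zeta)-M_s(a,b)\big\}\ge0.\tag{6}$$
For a wave, the first inequality is an equality.

Finally, let $\mathcal S_s$ be the set of profiles with $\int\mathrm dx\,e^{-sx}f(x)<\infty$. For $w=\gamma$ and $f,g\in\mathcal S_s$, the *weighted potential* is
$$\mathcal W_s(f,g)=\int_{\mathbb R}\mathrm dx\,e^{-sx}\Big\{H_f(f(x))+e^{-s^2/2}\big[H_g(g(x))-g(x)f^w(x)\big]\Big\}.\tag{7}$$
Each term is integrable, since $H_f(v)\le v$ and $H_g(u)\le u$. At $s=0$ this expression reduces to the potential of [1], [2].

**Theorem II.1.** *For every system the following hold.*

*(a) For every window, $c\ge c_*$.*

*(b) For $w=\gamma$, $c=c_*$. Moreover, for this window and each $s>0$, these three conditions are equivalent: $\mathcal J_s\ge0$; $\mathcal W_s\ge0$ on $\mathcal S_s\times\mathcal S_s$; the inequalities (5) have a solution.*

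Thus one pair with $\mathcal J_s(a,b)<0$ certifies $c\ge s$. For the Gaussian window one solution of (5) certifies $c\le s$, and there is no gap between the two kinds of certificate. Dilating the window multiplies $c$ and $c_*$ by the same factor, so $c=c_*$ for Gaussians of any variance. The choice $h_f=h_g=h$ covers the scalar recursion $p\mapsto h(p\otimes\gamma)$, with $c$ the speed per two steps.

**Theorem II.2.** *For a window $w$ the following are equivalent.*

*(i) $w$ is a centered Gaussian density.*

*(ii) $c=c_*$ for every system.*

*(iii) Whenever two systems satisfy $\phi^0\le\phi^1$ on $[0,1]^2$, their speeds satisfy $c^0\ge c^1$.*

*If $w$ is not Gaussian, there are two $C^\infty$ systems with the same $h_g$ such that*
$$\phi^0\le\phi^1,\qquad\phi^0(1,1)=\phi^1(1,1)<0,\qquad 0<c^0<c^1.\tag{8}$$

In particular, for a non-Gaussian window no formula that is monotone in the potential can give the speed of every system.

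## III. Rearrangements

In this section the window is arbitrary. We denote by $a^\downarrow$ the non-increasing function on $(0,1)$ with the same distribution as $a$.

**Proposition III.1.** *We have $\mathcal J_s(a,b)\ge\mathcal J_s(a^\downarrow,b^\downarrow)$. If two systems satisfy $\phi^0\le\phi^1$, then $c_*^0\ge c_*^1$.*

*Proof.* The double integral in $\mathcal J_s$ depends only on the distributions of $a$ and $b$. Since $h_f^{-1}$ is non-decreasing, the layer cake formula gives
$$\int_0^1a\,h_f^{-1}=\int_0^\infty\mathrm dt\int_{\{a>t\}}h_f^{-1}\ \ge\ \int_0^\infty\mathrm dt\,H_f(|\{a>t\}|)=\int_0^1a^\downarrow h_f^{-1}.$$
The same holds for $b$, which proves the first claim.

Setting $u=0$ or $v=0$ in $\phi^0\le\phi^1$ gives $H_f^0\le H_f^1$ and $H_g^0\le H_g^1$. By the last equality above, $\mathcal J^0_s\le\mathcal J_s^1$ on non-increasing pairs. Hence $\mathcal J_s^0\ge0$ implies $\mathcal J_s^1\ge0$. ∎

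## IV. Displacement Convexity

Throughout this section $w=\gamma$ and $s>0$. Given two pairs in $\mathcal S_s\times\mathcal S_s$ with quantile functions $(X_0,Y_0)$ and $(X_1,Y_1)$, define $(f_\lambda,g_\lambda)$ for $\lambda\in[0,1]$ by
$$e^{-sX_\lambda}=(1-\lambda)e^{-sX_0}+\lambda e^{-sX_1},\qquad e^{-sY_\lambda}=(1-\lambda)e^{-sY_0}+\lambda e^{-sY_1}.$$
This is displacement interpolation in the coordinate $e^{-sx}$. As $s\to0$ it tends to the interpolation used in [1].

**Proposition IV.1.** *For $f,g\in\mathcal S_s$,*
$$s\,\mathcal W_s(f,g)=\mathcal J_s(a,b),\qquad\text{where } a=e^{-sX},\quad b=e^{-s^2/2-sY}.\tag{9}$$
*Consequently $\mathcal W_s(f_\lambda,g_\lambda)$ is convex in $\lambda$, and $\mathcal W_s\ge0$ if and only if $\mathcal J_s\ge0$.*

The proof uses the fact that an exponential tilt of the Gaussian is a translate of it:
$$e^{-s^2/2-sy}\,\gamma(y-x)=e^{-sx}\,\gamma(y-x+s).\tag{10}$$
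We also need the Gaussian kernel explicitly. It is the Bayes risk of a test between two shifted Gaussians, and the following computation is the usual Neyman–Pearson one.

**Lemma IV.2.** *For $a,b>0$ the infimum in (4) is attained at the single point $\zeta_s=s^{-1}\log(a/b)-s/2$. Moreover $\partial_sM_s(a,b)=-b\,\gamma(\zeta_s)$.*

*Proof.* The derivative in $\zeta$ of the expression in (4) is
$$b\gamma(\zeta)-a\gamma(\zeta+s)=\gamma(\zeta)\big(b-ae^{-s\zeta-s^2/2}\big).$$
It is negative for $\zeta<\zeta_s$ and positive for $\zeta>\zeta_s$. Since it vanishes at $\zeta_s$, we get $\partial_sM_s=-a\gamma(\zeta_s+s)=-b\gamma(\zeta_s)$. ∎

For the pair in (9), the minimizing point is $\zeta_s=Y(u)-X(v)$.

*Proof of Proposition IV.1.* For almost every $x$ we have $H_f(f(x))=\int_0^1\mathrm dv\,h_f^{-1}(v)\mathbb 1_{\{x>X(v)\}}$. Therefore
$$s\int\mathrm dx\,e^{-sx}H_f(f(x))=\int_0^1a\,h_f^{-1}.$$
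The $H_g$ term is treated in the same way. The same argument shows that $a$ is integrable exactly when $f\in\mathcal S_s$.

For the interaction term, write $g(y)f^w(y)=\iint\mathrm du\,\mathrm dv\,\mathbb 1_{\{y>Y(u)\}}\Phi(y-X(v))$. Integration by parts, (10) and Lemma IV.2 give
$$s\,e^{-s^2/2}\int_Y^\infty\mathrm dy\,e^{-sy}\Phi(y-X)=b\,\Phi(Y-X)+a\,\Phi(X-Y-s)=M_s(a,b).$$
This proves (9). Convexity follows because $(a,b)$ is affine in $\lambda$.

By (9), $\mathcal J_s\ge0$ implies $\mathcal W_s\ge0$. Conversely, every strictly positive, non-increasing, integrable pair $(a,b)$ has the form (9) almost everywhere. So $\mathcal W_s\ge0$ gives $\mathcal J_s\ge0$ on such pairs. Continuity extends this to all non-increasing pairs, and Proposition III.1 extends it to all pairs. ∎

**Proposition IV.3.** *We have $\mathcal J_s\ge0$ if and only if (5) has a solution.*

*Proof.* One direction is (6). For the other, let $\Theta(q)=\Phi(-\Phi^{-1}(q)-s)$. This function is continuous on $[0,1]$. It is convex, because $\Theta'(q)=-e^{-s\Phi^{-1}(q)-s^2/2}$ is increasing.

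Let $\mathcal P$ be the set of measurable pairs $p,q:(0,1)^2\to[0,1]$ with $p\ge\Theta(q)$. It is closed, bounded and convex in $L^2$, hence weakly compact. The set $\mathcal K$ of marginals $(\int\mathrm du\,p,\int\mathrm dv\,q)$ is then convex and weakly compact. Its sum $\mathcal K^+$ with the cone of non-negative pairs in $L^2\times L^2$ is closed and convex.

Suppose that $(h_f^{-1},h_g^{-1})\notin\mathcal K^+$. The separation theorem gives $a,b\in L^2$, necessarily non-negative, with
$$\int a\,h_f^{-1}+\int b\,h_g^{-1}<\inf_{\mathcal P}\iint(ap+bq)=\iint M_s(a,b).$$
The infimum is attained at $q=\Phi(\zeta_s)$, $p=\Theta(q)$, where we put $\zeta_s=+\infty$ if $b=0$ and $\zeta_s=-\infty$ if $a=0<b$. The inequality says that $\mathcal J_s(a,b)<0$.

Hence, if $\mathcal J_s\ge0$, some $(p,q)\in\mathcal P$ has marginals at most $(h_f^{-1},h_g^{-1})$. Then $\zeta=\Phi^{-1}(q)$ solves (5). ∎

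## V. Speed of the Leading Edge

The next two propositions complete the proof of Theorem II.1.

**Proposition V.1.** *For every window, $c\ge c_*$.*

We build a supersolution as a minimum of finitely many iterates. This device is standard for order-preserving maps that commute with translations; see [15].

*Proof.* Let $s>c$ and $0<\varepsilon<1$. Define $\tilde h_f=h_f\mathbb 1_{\{h_f>\varepsilon\}}$. It satisfies (1) with $\tilde h_f^{-1}(v)=h_f^{-1}(\max(v,\varepsilon))$. For a profile $f$ set
$$Sf(x)=\tilde h_f(g^w(x-s)),\qquad\text{where } g=h_g(f^w).$$
The map $S$ sends profiles to profiles and preserves order, and $S^nf_0\le f_n(\cdot-ns)$.

Choose $k\ge1$ with $f_k(-ks)\le\varepsilon$. Since $S^kf_0$ takes no value in $(0,\varepsilon]$, it vanishes on $(-\infty,0]$. Thus $S^kf_0\le f_0$. The profile $f=\min_{0\le n<k}S^nf_0$ therefore satisfies
$$Sf\le\min_{1\le n\le k}S^nf_0\le f.$$

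Let $g=h_g(f^w)$. For $x<X(v)$ we have $\tilde h_f(g^w(x-s))\le f(x)\le v$. By (1) and continuity, $g^w(X(v)-s)\le\tilde h_f^{-1}(v)$. Similarly $f^w(Y(u))\le h_g^{-1}(u)$.

So $\zeta=Y(u)-X(v)$ solves (5) with $\tilde h_f^{-1}$ in place of $h_f^{-1}$. These two inverses agree on $[\varepsilon,1)$, and (6) gives $\mathcal J_s(a,b)\ge-\int_0^\varepsilon a$ for every pair. Letting $\varepsilon\to0$ yields $\mathcal J_s\ge0$. ∎

**Proposition V.2.** *For $w=\gamma$, $c\le c_*$.*

*Proof.* Let $s>c_*$. We first show that $\mathcal W_s$ controls the leading tail of the profile. Below, $C$ and $\kappa$ are positive constants that depend only on $s$ and the system, and may change from line to line.

Fix $\sigma$ with $\max(c_*,3s/4)<\sigma<s$, so that $\mathcal J_\sigma\ge0$. For $a,b>0$ and $t\in[\sigma,s]$,
$$\zeta_t=\frac st\Big(\zeta_s+\frac s2\Big)-\frac t2,\qquad\text{hence}\qquad|\zeta_t|\le\tfrac43|\zeta_s|+s.$$
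As $(4/3)^2<2$, this gives $\gamma(\zeta_t)\ge\kappa\,\gamma(\zeta_s)^2$. Integrating the derivative in Lemma IV.2 over $[\sigma,s]$, we get $M_\sigma-M_s\ge\kappa\,b\,\gamma(\zeta_s)^2$.

Take $f,g\in\mathcal S_s$ and $(a,b)$ as in (9). Then
$$\begin{aligned}s\,\mathcal W_s(f,g)&=\mathcal J_\sigma(a,b)+\iint(M_\sigma-M_s)(a,b)\\&\ge\kappa\int_0^1\mathrm du\,b(u)\int_0^1\mathrm dv\,\gamma(Y(u)-X(v))^2\ \ge\ \kappa\int_0^1\mathrm du\,b(u)\,\big[(f^w)'(Y(u))\big]^2,\end{aligned}$$
where the last step is Jensen's inequality. If $g=h_g(f^w)$, then $g$ is Lipschitz and $0\le g'\le L(f^w)'$ almost everywhere. Since $Y$ has density $g'$, we obtain
$$\mathcal W_s(f,g)\ge\kappa\int\mathrm dx\,e^{-sx}g'(x)^3.\tag{11}$$

Next we pass to the moving frame $F_n=f_n(\cdot-ns)$, $G_n=g_n(\cdot-ns)$. There DE reads
$$G_n=h_g(F_n^w),\qquad F_{n+1}=h_f(G_n^w(\cdot-s)).$$
All these profiles lie in $\mathcal S_s$, because $h_f(u),h_g(u)\le Lu$ and convolution with $\gamma$ preserves $\mathcal S_s$. By (10), the interaction term of (7) has two forms:
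$$e^{-s^2/2}\int\mathrm dy\,e^{-sy}g(y)f^w(y)=\int\mathrm dx\,e^{-sx}f(x)g^w(x-s).\tag{12}$$
It follows from (2) that $G_n$ minimizes $\mathcal W_s(F_n,\cdot)$ and that $F_{n+1}$ minimizes $\mathcal W_s(\cdot,G_n)$. So $\mathcal W_s(F_n,G_n)$ is non-increasing in $n$.

By (11) and Hölder's inequality,
$$G_n(x)\le\Big(\int\mathrm dy\,e^{-sy}G_n'(y)^3\Big)^{1/3}\Big(\int_{-\infty}^x\mathrm dy\,e^{sy/2}\Big)^{2/3}\le Ce^{sx/3},$$
uniformly in $n$. Hence also $F_{n+1}(x)\le LG_n^w(x-s)\le Ce^{sx/3}$. For every $s'>s$ we conclude that $f_n(-ns')=F_n(-n(s'-s))\to0$. Thus $c\le s$. ∎

We record three consequences. The case $u=v=1$ of the first is the lower bound of [3]. The second compares different windows, and the third concerns mixtures of components with the same two extreme fixed points.

**Corollary V.3.**

*(a) For every window and all $u,v\in(0,1]$, $\;c\ge-\phi(u,v)/(uv\|w\|_\infty)$.*

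*(b) Suppose that $w=\gamma\otimes\nu$ for an even probability measure $\nu$, or that $\Lambda=\Phi^{-1}\circ\Omega$ is finite and $1$-Lipschitz. Then every system is at least as fast with the window $w$ as with $\gamma$.*

*(c) Let $w=\gamma$ and fix $h_g$. If $h_f$ is a convex combination of $h_f^0$ and $h_f^1$, then $c\le\max(c^0,c^1)$.*

*Proof.* (a) We have $M_s(1,1)\ge1-s\|w\|_\infty$. Hence $\mathcal J_s(\mathbb 1_{(0,v)},\mathbb 1_{(0,u)})\le\phi(u,v)+uvs\|w\|_\infty$, and Theorem II.1(a) applies.

(b) In the first case, the expression in (4) is a $\nu$-average of the corresponding Gaussian expressions. In the second case it is at least $a\Phi(-\Lambda(\zeta)-s)+b\Phi(\Lambda(\zeta))$. In both cases the kernel of $w$ dominates that of $\gamma$. So $c(w)\ge c_*(w)\ge c_*(\gamma)=c(\gamma)$.

(c) By (2) and (12),
$$\min_{f\in\mathcal S_s}\mathcal W_s(f,g)=\int\mathrm dx\,e^{-sx}\Big\{e^{-s^2/2}H_g(g(x))-\int_0^{g^w(x-s)}h_f\Big\}.$$
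This is affine in $h_f$, so the condition $\mathcal W_s\ge0$ is preserved under convex combinations. ∎

## VI. Unicity of Minimizer

We now give the counterpart for moving waves of the unicity result of [1]. Waves exist under the strictly positive gap condition of [3]. For bistable scalar recursions, their existence and stability were studied by comparison methods in [14]. Our concern here is their variational meaning.

We call the origin *stable* if there are $\delta,L_f,L_g>0$ with $L_fL_g<1$ such that $h_f(u)\le L_fu$ and $h_g(u)\le L_gu$ on $[0,\delta]$.

**Proposition VI.1.** *Let $w=\gamma$, let the origin be stable, and let $(f,g)$ be a wave of speed $s>0$. Then $s=c$. The minimum of $\mathcal W_s$ on $\mathcal S_s\times\mathcal S_s$ is zero, and its minimizers are exactly the translates of $(f,g)$.*

*Proof.* We first check that $f,g\in\mathcal S_s$. Choose $\mu>s$ with $L_fL_ge^{\mu^2-\mu s}\le1$. Choose $R$ such that $f^w(x)\le\delta$ and $g^w(x-s)\le\delta$ for $x\le-R$. Put $\bar f=Ce^{\mu x}$ and $\bar g=L_g\bar f^w$, with $C$ so large that $\bar f,\bar g\ge1$ on $[-R,\infty)$. Then $L_f\bar g^w(\cdot-s)\le\bar f$.

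Let $d_f=\sup(f-\bar f)_+$ and $d_g=\sup(g-\bar g)_+$. Applying (3) on $(-\infty,-R]$ gives $d_g\le L_gd_f$ and $d_f\le L_fd_g$. Both numbers therefore vanish. Since $\mu>s$, we get $f,g\in\mathcal S_s$.

The wave solves (5) with equality for $\zeta=Y(u)-X(v)$. Hence $\mathcal W_s\ge0$ and $c\le s$. Consider any pair in $\mathcal S_s\times\mathcal S_s$, with quantile functions $\tilde X,\tilde Y$. By (6), (9) and Lemma IV.2, $\mathcal W_s$ vanishes at this pair if and only if
$$\tilde Y(u)-\tilde X(v)=Y(u)-X(v)\quad\text{for almost every }(u,v).$$
This says that $\tilde X-X$ and $\tilde Y-Y$ equal the same constant.

Finally, the pair $(a,b)$ associated with the wave by (9) has $\mathcal J_s(a,b)=0$. By Lemma IV.2, $\mathcal J_t(a,b)<0$ for $0<t<s$. So $c\ge s$. ∎

## VII. Unicity of the Window

It remains to prove Theorem II.2. We first give a criterion for the existence of a pair as in (8), and then show that every non-Gaussian window meets it.

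Take $s>0$, weights $m_1,m_2>0$ with sum one, and points $y_1,y_2,x_0$ and $x_1<x_2$. The points $y_1,y_2$ may coincide. Call these data *admissible* if $w(x_0-y_j)>0$ for $j=1,2$, and if $\Omega$ is differentiable with derivative $w$ at all the points $x_i-y_j$ and $x_i-s-y_j$ ($i=0,1,2$; $j=1,2$). Define
$$\beta_j=\frac{w(x_0-s-y_j)}{w(x_0-y_j)},\qquad N(x)=\sum_jm_j\beta_jw(x-y_j),\qquad D(x)=\sum_jm_jw(x-s-y_j).$$
For $w=\gamma$ the ratio $N/D$ equals $e^{s(x_0-x)}$, which is the weight in (7) up to a constant. The lemma shows that any increase of this ratio produces a counterexample.

**Lemma VII.1.** *Suppose that some admissible data satisfy $N(x_1)D(x_2)<N(x_2)D(x_1)$. Then there are two $C^\infty$ systems with the same $h_g$ that satisfy (8).*

*Proof.* We construct a staircase subsolution for system $1$ and a slower staircase supersolution for system $0$.

*Step 1: spreading two levels.* Let $\hat N$ and $\hat D$ be the primitives of $N$ and $D$ that vanish at $-\infty$. The hypothesis gives $N(x_2)>0$, $D(x_1)>0$, and a number $\rho>0$ with
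$$N(x_1)<\rho N(x_2),\qquad \rho D(x_2)<D(x_1).$$
Also $\hat D(x_2)<1$, since $N(x_2)>0$ implies $\Omega(x_2-y_j)<1$ for some $j$.

Put $x_0'=x_0$, $x_1'=x_1-d$ and $x_2'=x_2+\rho d$. For small $d>0$,
$$\hat N(x_1')+\hat N(x_2')>\hat N(x_1)+\hat N(x_2),\tag{13}$$
and there is $\tau>0$ with
$$\hat D(x_2')-\hat D(x_2)<\tau<\hat D(x_1)-\hat D(x_1'),\qquad \hat D(x_2)+\tau<1.$$
Set $t_i=\hat D(x_i)-\eta$ for $i=1,2$, and $t_1'=t_1-\tau$, $t_2'=t_2+\tau$. For small $\eta>0$ we have $t_i'>\hat D(x_i')$ and $0<t_1'<t_1\le t_2<t_2'<1$.

*Step 2: the staircases.* Let $\pi_0=1-2\varepsilon$, $\pi_1=\pi_2=\varepsilon$ and $y_j'=y_j+\varepsilon\xi_j$, with $\xi_j$ to be chosen. Define
$$f=\sum_i\pi_i\mathbb 1_{(x_i,\infty)},\quad g=\sum_jm_j\mathbb 1_{(y_j,\infty)},\quad \bar f=\sum_i\pi_i\mathbb 1_{(x_i',\infty)},\quad \bar g=\sum_jm_j\mathbb 1_{(y_j',\infty)}.$$
Note that $g^w(x-s)=\hat D(x)$. Put $e_j=\sum_{i=1,2}[\Omega(x_i'-y_j)-\Omega(x_i-y_j)]$. As $\varepsilon\to0$,
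$$\begin{aligned}\bar f^w(y_j')-f^w(y_j)&=\varepsilon\,[\,w(x_0-y_j)\xi_j-e_j\,]+o(\varepsilon),\\ \bar g^w(x_0-s)-g^w(x_0-s)&=-\varepsilon\sum_jm_jw(x_0-s-y_j)\xi_j+o(\varepsilon).\end{aligned}$$
At $\xi_j=e_j/w(x_0-y_j)$ the last sum equals $\sum_jm_j\beta_je_j$, which is positive by (13). We take each $\xi_j$ slightly smaller than this value, and then $\varepsilon$ small. All three differences are then negative.

We can therefore choose $\theta_1,\theta_2$ and $t_0=t_0'$ in $(0,1)$ such that, for all $i$ and $j$,
$$\bar f^w(y_j')<\theta_j<f^w(y_j),\qquad \bar g^w(x_i'-s)<t_i',\qquad t_i<g^w(x_i-s').\tag{14}$$
Here $s'>s$ is close to $s$. For $i=1,2$ these inequalities follow from Step 1 and continuity, once $\varepsilon$ is small.

*Step 3: the systems and their speeds.* Let $\delta>0$ be smaller than every margin in (14), and than the distance of each $\theta_j,t_i,t_i'$ from $\{0,1\}$. Let $\chi$ be smooth and non-decreasing, with $\chi(z)+\chi(-z)=1$ and $\chi=0$ on $(-\infty,-\delta]$. Define
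$$h_g(v)=\sum_jm_j\chi(v-\theta_j),\qquad h_f^1(u)=\sum_i\pi_i\chi(u-t_i),\qquad h_f^0(u)=\sum_i\pi_i\chi(u-t_i').$$
Comparing term by term, (14) gives
$$h_g(f^w)\ge g,\quad h_f^1(g^w(\cdot-s'))\ge f,\qquad h_g(\bar f^w)\le\bar g,\quad h_f^0(\bar g^w(\cdot-s))\le\bar f.$$
For large $K$ we have $f(\cdot-K)\le f_0\le\bar f(\cdot+K)$. By induction, the DE iterates of the two systems satisfy
$$f_n^1(x)\ge f(x-K+ns'),\qquad f_n^0(x)\le\bar f(x+K+ns).\tag{15}$$
Hence $c^0\le s<s'\le c^1$.

*Step 4: the potentials.* The function $\Xi(z)=\int_{-\infty}^z\chi$ is convex, and equals $z$ for $z\ge\delta$. We have $\int_0^uh_f^1=\sum_i\pi_i\Xi(u-t_i)$, and the same formula holds for $h_f^0$ with $t_i'$. The pair $(t_1',t_2')$ is a spread of $(t_1,t_2)$ with the same sum. Therefore $\int_0^uh_f^0\ge\int_0^uh_f^1$, with equality at $u=1$.

By (2), $H_f(v)=\max_u\{uv-\int_0^uh_f\}$. It follows that $\phi^0\le\phi^1$, with equality at $(1,1)$. By (14), the common value there satisfies
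$$\phi(1,1)+1=\sum_i\pi_it_i+\sum_jm_j\theta_j<\sum_{i,j}\pi_im_j\big[\Omega(x_i-s'-y_j)+\Omega(y_j-x_i)\big]\le1.$$
So $\phi(1,1)<0$, and $c^0>0$ by Corollary V.3(a). ∎

The counterexample does not depend on our measuring the speed at the leading edge. By (15), for large $n$ the whole transition region of system $1$ lies ahead of that of system $0$.

*Proof of Theorem II.2.* Theorem II.1 and scaling show that (i) implies (ii). Proposition III.1 shows that (ii) implies (iii). By Lemma VII.1, both remaining claims follow if we prove that $w$ is Gaussian whenever
$$N(x_1)D(x_2)\ge N(x_2)D(x_1)\quad\text{for all admissible data.}\tag{16}$$
We assume (16) from now on.

*Step 1: the window is continuous and positive on an interval.* The function $s\mapsto\int\mathrm dx\,w(x)w(x-s)$ is continuous and positive at $0$. So for each small $s>0$ we can take $y_1=y_2=0$ and choose an admissible $x_0$ with $\beta_1=\beta_2>0$. Then (16) says that
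$$w(x_1)w(x_2-s)\ge w(x_2)w(x_1-s)\quad\text{for almost all }x_1<x_2.\tag{17}$$
Integration over $x_1$ gives $\Omega(x)w(x-s)\ge w(x)\Omega(x-s)$ almost everywhere.

Write $\{\Omega>0\}=(-W,\infty)$, with $0<W\le\infty$. On this set $\Omega(x-s)/\Omega(x)$ is non-decreasing. Thus $\Omega(x)^2\ge\Omega(x-s)\Omega(x+s)$ for all small $s$, and $\log\Omega$ is concave. By evenness, $\log(1-\Omega)$ is concave on $(-\infty,W)$.

On $(-W,W)$ these two facts give opposite inequalities between the left and right derivatives of $\Omega$. So $\Omega$ is differentiable there. It is then $C^1$, because $\log\Omega$ is concave. If $\Omega'(x)=0$ at a point of this interval, concavity would make $\Omega$ constant on $[x,\infty)$, which contradicts $\Omega(x)<1$. After a change on a null set, $w$ is therefore continuous and positive on $(-W,W)$ and zero elsewhere.

*Step 2: the support is unbounded.* Suppose that $W<\infty$. Take
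$$s=\tfrac W4,\qquad y_1=0,\qquad y_2=x_0=\tfrac W2,\qquad x_1=-\tfrac{5W}8,\qquad x_2=-\tfrac{3W}8.$$
These data are admissible, and $\beta_1,\beta_2>0$. The terms with $j=2$ vanish in $N(x_1)$ and $D(x_2)$, so $N(x_1)D(x_2)=O(m_1^2)$. On the other hand,
$$N(x_2)D(x_1)\ge m_1m_2\beta_2\,w(7W/8)^2.$$
This contradicts (16) for small $m_1$. Hence $W=\infty$, and all data are admissible.

*Step 3: an inequality between second differences.* Now (17) holds for all $s>0$ and all $x_1<x_2$, so $\psi=-\log w$ is convex. Fix $s>0$. For $t>0$ put
$$R(z)=\frac{w(z-s)}{w(z)},\qquad E_t(z)=\frac{R(z)}{R(z+t)}\in(0,1].$$
Evenness of $w$ gives $E_t(z)=E_t(s-t-z)$.

Take $x_0=0$, $y_j=-z_j$, $x_1=t$ and $x_2=t'$, where $0<t<t'$. Then $N(t)/D(t)$ is the average of $E_t(z_1)$ and $E_t(z_2)$ with weights proportional to $m_jw(z_j+t-s)$. When $t$ is replaced by $t'$, the ratio of the second weight to the first is multiplied by
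$$Q=\frac{w(z_1+t-s)}{w(z_1+t'-s)}\cdot\frac{w(z_2+t'-s)}{w(z_2+t-s)}.$$
Choose $m_1,m_2$ so that this ratio is $Q^{-1/2}$ at $t$, and hence $Q^{1/2}$ at $t'$. Then
$$\frac{N(t)}{D(t)}\le E_t(z_1)+Q^{-1/2},\qquad \frac{N(t')}{D(t')}\ge E_{t'}(z_2)-Q^{-1/2}.$$
So (16) implies
$$E_t(z_1)\ge E_{t'}(z_2)-2Q^{-1/2}\qquad\text{for all }z_1,z_2\text{ and }0<t<t'.\tag{18}$$

*Step 4: conclusion.* Let $\alpha$ be the limiting slope of $\psi$ at $+\infty$. Integrability of $w$ gives $\alpha\in(0,\infty]$. For $d>0$, the ratio $w(z)/w(z+d)$ tends to $e^{\alpha d}$ as $z\to+\infty$, and to $e^{-\alpha d}$ as $z\to-\infty$.

Suppose that $\alpha<\infty$. As $z_2\to-\infty$, we have $E_{t'}(z_2)\to1$ and
$$Q\to e^{\alpha(t'-t)}\,\frac{w(z_1+t-s)}{w(z_1+t'-s)}.$$
This limit tends to infinity with $t'$. So (18) forces $E_t\equiv1$ for every $t$, which means that $R$ is constant. This is impossible, since $R(\pm\infty)=e^{\pm\alpha s}$.

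Hence $\alpha=\infty$. Then $Q\to\infty$ when $z_2\to-\infty$ with $z_1$ fixed, and also when $z_1\to+\infty$ with $z_2$ fixed. For $0<t<t'<t''$ and any $z,\tilde z$, two applications of (18) and the symmetry of $E_{t'}$ give
$$E_t(z)\ge\limsup_{y\to-\infty}E_{t'}(y)=\limsup_{y\to+\infty}E_{t'}(y)\ge E_{t''}(\tilde z).$$
Letting $t''\downarrow t$ shows that $E_t$ is constant in $z$. For $t=s$, the identity $E_s(z)=E_s(0)$ reads
$$\psi(z+s)+\psi(z-s)=2\psi(z)+2\psi(s)-2\psi(0).$$
This holds for all $z$ and all $s>0$. So $\psi-\psi(0)$ is a continuous solution of the parallelogram law, and is therefore a multiple of $z^2$. The window is Gaussian. ∎
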